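\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ev}{\langle}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\clip}{clip}
\newcommand{\eps}{\varepsilon}

\title{A short proof of optimal Hamiltonian learning\\ from high-temperature Gibbs states}
\author{Claude}
\date{Autonomous unpublished manuscript}

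\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of recovering the coefficients of a low-intersection Hamiltonian on $N$ qubits, each to error $\eps$, from copies of its Gibbs state at inverse temperature $\beta$.
Haah, Kothari, and Tang~\cite{HKT} showed that above a constant temperature, $S=O(\log N/(\beta\eps)^2)$ copies and $O(SN)$ time suffice, and that this is optimal.
Their upper bound, like its later simplification, rests on a cluster expansion of the log-partition function.

In this paper, we give a short, self-contained proof of the upper bound that uses no cluster expansion.
Conjugation by a single-qubit Pauli matrix gives a linear recursion among thermal expectation values.
One induction on this recursion bounds their Taylor series, and running the recursion computes the series.
The proof also widens the temperature range: if every term overlaps at most $D$ terms, the linear-time algorithm works for $\beta\le 1/(24D^2)$, whereas the original threshold is of order $D^{-10}$.
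\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about a basic result of quantum learning theory: at high temperature, a Hamiltonian can be learned from its Gibbs state with an optimal number of samples, in time proportional to the size of the data~\cite{HKT}.
We give an elementary proof of this result.

\paragraph{Motivation.}
There is a simple reason to expect the result.
To first order in $\beta$, the thermal expectation of a Hamiltonian term is $-\beta$ times its coefficient.
Estimating the expectations to error $\beta\eps$ should therefore reveal the coefficients to error about $\eps$.
The difficulty lies in the higher orders, which must be bounded independently of the system size and then computed quickly.
A thermal expectation is a ratio of two traces, each involving the whole system, and the usual way to see that distant terms cancel in this ratio takes a good deal of combinatorics.
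Our aim is to show that neither trace has to be expanded.

\paragraph{Problem statement.}
Let $E_1,\dots,E_M$ be distinct non-identity tensor products of Pauli matrices on $N$ qubits, called the \emph{terms}.
Suppose each term acts on at most $L$ qubits, and its support meets the supports of at most $D$ terms, itself included.
(In the notation of~\cite{HKT}, $D=\mathfrak d+1$.)
The Hamiltonian $H=\sum_a\lambda_aE_a$, where $\lambda\in[-1,1]^M$, is \emph{low-intersection} if $L$ and $D$ are constants.
No geometry is assumed.
The learner knows the terms and $\beta>0$, receives copies of $\rho=e^{-\beta H}/\Tr e^{-\beta H}$, and must estimate $\lambda$.

\paragraph{Prior work.}
Anshu, Arunachalam, Kuwahara, and Soleimanifar~\cite{AAKS} proved a polynomial sample bound for lattice Hamiltonians at any fixed temperature.
Haah, Kothari, and Tang~\cite{HKT} then settled the high-temperature case.
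Their algorithm estimates each $\Tr(E_a\rho)$, approximates it by a polynomial in $\lambda$ obtained from a cluster expansion, and solves the resulting equations by the Newton--Raphson method.

Lewis, Tang, and Wright~\cite{LTW} observed that a plain fixed-point iteration can replace Newton--Raphson.
For Gibbs states they still use the Jacobian bound of~\cite{HKT} and a truncated cluster expansion.
Their iteration combined with the expansion of~\cite{HKT} is the simplest earlier proof that we know of.
Dong and Leng~\cite{DL} reach the same sample complexity through quantum score matching.
They use joint measurements on neighborhoods, and their copy bound does not cover the cost of implementing these measurements.
Results for all temperatures include polynomial-time learning~\cite{BLMT}, near-optimal learning on lattices~\cite{CAN}, and optimal learning of chains~\cite{Chains}.
These do not give the optimal bounds for general low-intersection Hamiltonians.

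\paragraph{Our results.}
We give a new proof of the main theorem of Haah, Kothari, and Tang~\cite[Theorem~1.1]{HKT}, with an explicit threshold.

\begin{theorem}[Algorithm]\label{thm:main}
Consider an $N$-qubit low-intersection Hamiltonian, and let $0<\beta\le\beta_c:=1/(24D^2)$, $\eps>0$, and $0<\delta\le 1/2$.
With probability at least $1-\delta$, its coefficient vector can be estimated
\begin{enumerate}
\item to $\ell_\infty$ error $\eps$ from $S=O\bigl(\frac{1}{\beta^2\eps^2}\log\frac N\delta\bigr)$ copies of $\rho$;
\item to $\ell_2$ error $\eps$ from $S=O\bigl(\frac{N}{\beta^2\eps^2}\log\frac N\delta\bigr)$ copies of $\rho$.
\end{enumerate}
The algorithm makes only nonadaptive single-qubit Pauli measurements and runs in time $O(SN)$.
\end{theorem}

The word ``optimal'' refers to the separate lower bound of~\cite[Theorem~1.2]{HKT}, which we neither use nor reprove.

When $L$ and $D$ are allowed to grow, we also recover the more precise guarantees of~\cite[Section~4]{HKT}, each on a larger range of $\beta$.
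The table lists the largest value of $\beta$ that each proof allows.
\begin{center}
\begin{tabular}{lll}
\toprule
Guarantee & \cite{HKT} & This paper\\
\midrule
$O\bigl(\frac{D}{\beta^2\eps^2}\log\frac M\delta\bigr)$ copies & $1/(100e^6D^8)$ & $1/(18D)$\\[3pt]
$\frac{\beta^2}{2}$-strong convexity of the log-partition function & $1/(100e^6D^8)$ & $1/(18D)$\\[3pt]
Post-processing time $\frac{ML}{\eps}\poly\bigl(D,\log\frac1{\beta\eps}\bigr)$ & $1/(25e^6D^{10})$ & $1/(24D^2)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{High-level overview of techniques.}
We study the expectations $\ev{P}=\Tr(\rho P)$ of all Pauli operators together, although only the terms are measured.
If $A$ is a single-qubit Pauli matrix that anticommutes with $P$, then cyclicity of the trace gives
\begin{equation}\label{eq:intro}
\ev{P}=-\ev{e^{\beta H}Ae^{-\beta H}\,AP}.
\end{equation}
Expand $e^{\beta H}Ae^{-\beta H}$ in nested commutators.
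The zeroth order contributes $-\ev P$, which we move to the left.
What remains expresses $\ev P$ as a linear combination of Pauli expectations, in which the coefficients of order $m\ge1$ have total size at most $\frac12(2D\beta)^m$.
This bound does not depend on the support of $P$, because the commutators grow from the one qubit on which $A$ acts.
We can therefore apply the same formula to the new expectations with no loss.

It follows by induction that the order-$n$ part of $\ev{E_a}$ is a polynomial in $\lambda$ whose coefficients have total size at most $\beta^n(3D)^{n-1}$.
A monomial of degree $n$ is $n$-Lipschitz on the cube, so the nonlinear part of $\ev{E_a}/\beta$ is a contraction for small $\beta$.
Fixed-point iteration then recovers $\lambda$.

\paragraph{Comparison with previous proofs.}
The series in~\cite[Section~3]{HKT} is obtained by differentiating $\log\Tr e^{-\beta H}$.
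That route requires showing that disconnected clusters vanish, and bounding the remaining cluster derivatives through graph colorings, deletion--contraction, and spanning trees.
It also requires a separate algorithm for those derivatives, based on finite differences and small matrix representations of the terms.
One can instead work with abstract polymer models~\cite{MH,Mann}, but then one relies on a convergence theorem such as that of Koteck\'y--Preiss or Fern\'andez--Procacci, and on a method for computing or sampling the cluster weights.

Here all of this is replaced by the three short lemmas of Section~\ref{sec:series}.
The only combinatorial step that remains is a standard encoding of trees, and it is needed only for the running time.
The outside facts we use are the commutator series for $e^XYe^{-X}$, the identity theorem for analytic functions of one variable, and Hoeffding's inequality.

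\paragraph{Comparison with previous uses of the identity.}
Equation~\eqref{eq:intro} is an instance of the Kubo--Martin--Schwinger (KMS) condition.
Turning that condition into a contracting linear system is a known way to prove uniqueness of equilibrium states at high temperature; see~\cite[Proposition~6.2.45]{BR} and~\cite{DPV}.
The closest argument is that of Fr\"ohlich and Ueltschi~\cite{FU}, who write an observable that is traceless at one site as a sum of commutators.
Our Lemma~\ref{lem:identity} is the Pauli form of their idea, together with the usual count of nested commutators.
Its classical relatives are the Kirkwood--Salsburg equations and the Callen--Suzuki identity; the latter is used to bound and evaluate Ising series in~\cite{Ising}.
In Hamiltonian learning, the KMS condition has served as a test that a candidate Hamiltonian must pass against measured data~\cite{BLMT,CAN}.

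Our contribution is to read the identity as a recursion for Taylor coefficients, and to show that this recursion supplies both the contraction estimate and the algorithm that the learning theorem needs.
The measurement scheme in Section~\ref{sec:learning} is from~\cite{HKT}, and the use of a fixed-point iteration is from~\cite{LTW}.
We include proofs for both.

\section{Preliminaries}

\subsection{Notations and conventions}

A \emph{Pauli operator} is a tensor product of Pauli matrices multiplied by a phase in $\{\pm1,\pm i\}$.
It is \emph{scalar} if it is a multiple of $I$; otherwise it is traceless.
Products of Pauli operators are Pauli operators.
Any two of them commute or anticommute, and they can anticommute only if their supports meet.

The terms acting on a given qubit all overlap one another, so there are at most $D$ of them.
In particular, $M\le DN$.
For $x\in\mathbb R^M$ and real $\beta$, write
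\[
H(x)=\sum_{a=1}^M x_aE_a,\qquad \ev{X}_x=\frac{\Tr(e^{-\beta H(x)}X)}{\Tr e^{-\beta H(x)}} .
\]
For a Pauli operator $P$ we have $\abs{\ev P_x}\le1$.
As a function of $\beta$, the expectation $\ev P_x$ is analytic on the whole real line, since it is a ratio of entire functions and the denominator is positive there.
For a polynomial $p$ in $x$, we let $\norm p_1$ be the sum of the absolute values of its coefficients.

\subsection{Time complexity}

We store a Pauli operator as a phase and a sorted list of its non-identity factors, so that multiplication takes time linear in the supports.
In a preprocessing step taking $O(N+MLD)$ time, we list the terms acting on each qubit and the terms overlapping each term.
A single-qubit measurement or an arithmetic operation costs one unit of time.
Remark~\ref{rem:bits} shows that our bounds also hold in the word RAM model.

\section{Series expansions of expectation values}\label{sec:series}

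This section proves the following theorem, which contains everything the learning algorithm needs to know about Gibbs states.

\begin{theorem}\label{thm:series}
For each term $E_a$ there are real polynomials $p_1^{E_a},p_2^{E_a},\dots$ such that
\begin{equation}\label{eq:series}
\ev{E_a}_x=\sum_{n\ge1}\beta^np_n^{E_a}(x)
\qquad\text{whenever } x\in[-1,1]^M \text{ and } \abs\beta<\frac1{3D}.
\end{equation}
They have the following properties.
\begin{enumerate}
\item $p_n^{E_a}$ is homogeneous of degree $n$, and $p_1^{E_a}(x)=-x_a$.
\item $\norm{p_n^{E_a}}_1\le(3D)^{n-1}$.
\item Given $x$, the value $p_n^{E_a}(x)$ can be computed in time $L\,(8D)^n\poly(n,D)$.
\end{enumerate}
\end{theorem}

We first derive the recursion, then use it to bound the polynomials, and finally use it to evaluate them.

\subsection{A recursion for Pauli expectations}

Let $P$ be a non-scalar Pauli operator.
On the first qubit of its support, fix a single-qubit Pauli matrix $A$ that anticommutes with $P$.
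For a word $w=(b_1,\dots,b_m)$ with letters in $\{1,\dots,M\}$, put
\[
x^w=x_{b_1}\cdots x_{b_m},\qquad E_w=E_{b_m}\cdots E_{b_1}.
\]
Let $W_m(P)$ be the set of words of length $m$ such that $E_{b_j}$ anticommutes with $E_{b_{j-1}}\cdots E_{b_1}A$ for every $j$.
The set $W_0(P)$ consists of the empty word, for which $x^w=1$ and $E_w=I$.

For $w\in W_m(P)$, let $S_0=\Supp A$ and $S_j=\Supp E_{b_j}$.
Anticommuting operators overlap, so
\begin{equation}\label{eq:overlap}
\text{for each } j\ge1,\ S_j \text{ meets one of } S_0,\dots,S_{j-1}.
\end{equation}
Each of these sets meets the supports of at most $D$ terms.
Hence there are at most $jD$ choices for $b_j$ given the earlier letters, and
\begin{equation}\label{eq:count}
\abs{W_m(P)}\le m!\,D^m .
\end{equation}

\begin{lemma}\label{lem:identity}
For every non-scalar Pauli operator $P$ and all real $x$ and $\beta$,
\begin{equation}\label{eq:identity}
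\ev P_x=-\sum_{m\ge1}\frac{2^{m-1}\beta^m}{m!}\sum_{w\in W_m(P)}x^w\,\ev{E_wP}_x .
\end{equation}
\end{lemma}

\begin{proof}
Write $H=H(x)$.
Since $P=-APA$, cyclicity of the trace gives
\begin{equation}\label{eq:cyclic}
\Tr(e^{-\beta H}P)=-\Tr(Ae^{-\beta H}AP)=-\Tr\bigl(e^{-\beta H}\,(e^{\beta H}Ae^{-\beta H})\,AP\bigr).
\end{equation}
For a Pauli operator $Q$, the commutator $[E_b,Q]$ is $2E_bQ$ if the two anticommute, and is zero otherwise.
Writing $\ad_H=[H,\cdot\,]$, the commutator series, which converges for all matrices, therefore reads
\[
e^{\beta H}Ae^{-\beta H}=\sum_{m\ge0}\frac{\beta^m}{m!}\ad_H^m(A)
=\sum_{m\ge0}\frac{(2\beta)^m}{m!}\sum_{w\in W_m(P)}x^wE_wA .
\]
Substitute this into~\eqref{eq:cyclic}, use $A^2=I$, and divide by $\Tr e^{-\beta H}$.
The summand with $m=0$ is $-\ev P_x$.
Move it to the left side and divide by two.
\end{proof}

For any Pauli operator $P$, define $p_n^P(x)$ to be the coefficient of $\beta^n$ in the Taylor series of $\ev P_x$ at $\beta=0$.
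If $P=\omega I$ is scalar, then $p_0^P=\omega$ and $p_n^P=0$ for $n\ge1$.
If $P$ is not scalar, then $p_0^P=2^{-N}\Tr P=0$, and comparing coefficients of $\beta^n$ in~\eqref{eq:identity} gives
\begin{equation}\label{eq:rec}
p_n^P=-\sum_{m=1}^n\frac{2^{m-1}}{m!}\sum_{w\in W_m(P)}x^w\,p_{n-m}^{E_wP}\qquad(n\ge1).
\end{equation}
Here we used that the summands of~\eqref{eq:identity} with $m>n$ add up to $O(\beta^{n+1})$, by~\eqref{eq:count}.
It follows by induction that $p_n^P$ is a homogeneous polynomial of degree $n$, possibly zero.

\subsection{Estimating the coefficients}

\begin{lemma}\label{lem:bound}
For every Pauli operator $P$ and every $n\ge1$, we have $\norm{p_n^P}_1\le(3D)^{n-1}$.
\end{lemma}

\begin{proof}
We use strong induction on $n$, for all $P$ at once.
Scalar $P$ are trivial, so consider~\eqref{eq:rec}.
By~\eqref{eq:count} and the induction hypothesis, each $m<n$ contributes at most $\frac12(2D)^m(3D)^{n-m-1}$ to the norm.

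For $m=n$, the number $p_0^{E_wP}$ has modulus one if $E_wP$ is scalar, and vanishes otherwise.
Because the terms are distinct, once the first $n-1$ letters of $w$ are fixed, at most one last letter makes $E_wP$ scalar.
So $m=n$ contributes at most $\frac{2^{n-1}}{n!}\abs{W_{n-1}(P)}\le(2D)^{n-1}$.
Altogether,
\[
\norm{p_n^P}_1\le(3D)^{n-1}\Biggl[\frac12\sum_{m=1}^{n-1}\Bigl(\frac23\Bigr)^m+\Bigl(\frac23\Bigr)^{n-1}\Biggr]=(3D)^{n-1}.
\]
For $n=1$ the sum is empty and the induction hypothesis is not used.
\end{proof}

\subsection{Computing the coefficients}

The set $W_m(P)$ may have factorial size, so before running~\eqref{eq:rec} we combine words that are rearrangements of one another.

\begin{lemma}\label{lem:compute}
Given $a$, $n$, and $x$, the value $p_n^{E_a}(x)$ can be computed in time $L\,(8D)^n\poly(n,D)$.
\end{lemma}

\begin{proof}
Let $V_m(P)$ be the set of words obtained by sorting the letters of a word in $W_m(P)$.
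Sorting preserves $x^w$ and changes $E_w$ by at most a sign.
Let the integer $c_v$ be the sum of these signs over the words of $W_m(P)$ that sort to $v$.
Since $p_r^{-Q}=-p_r^Q$, equation~\eqref{eq:rec} becomes
\begin{equation}\label{eq:merged}
p_r^P=-\sum_{m=1}^r\frac{2^{m-1}}{m!}\sum_{v\in V_m(P)}c_v\,x^v\,p_{r-m}^{E_vP}.
\end{equation}

We claim that $\abs{V_m(P)}\le(4D)^m$.
Given $w\in W_m(P)$, form a tree on $\{0,\dots,m\}$ rooted at $0$, using~\eqref{eq:overlap} to give each $j\ge1$ a parent $i<j$ with $S_i\cap S_j\ne\varnothing$.
Traverse the tree depth first.
Record whether each of the $2m$ steps goes down or up, and on each step down to a vertex $j$, record the letter $b_j$.
The record so far determines the set $S_i$ at the current vertex, so each new letter has at most $D$ possible values.
Thus there are at most $4^mD^m$ records.
A record determines the sorted word, which proves the claim.

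The list of pairs $(v,c_v)$ for length $m$ is built from the list for length $m-1$.
For each old pair, test the at most $mD$ letters $b$ allowed by~\eqref{eq:overlap}.
If $E_b$ anticommutes with $E_vA$, insert $b$ into $v$ to get a sorted word $v'$, and produce the pair $(v',\pm c_v)$, where $E_bE_v=\pm E_{v'}$.
Then sort the new list and add the coefficients of equal words.
This takes time $L\,(4D)^m\poly(m,D)$.

Now evaluate~\eqref{eq:merged} recursively at $x$, starting from $P=E_a$ and $r=n$, and stopping when $P$ is scalar or $r=0$.
Every $P$ that occurs is a product of at most $n+1$ terms.
So for some $K=L\poly(n,D)$, a call of order $r$ takes time at most $K(4D)^r$ apart from its recursive calls.
The maximum total time $t_r$ of such a call satisfies
\[
t_r\le K(4D)^r+\sum_{m=1}^r(4D)^m\,t_{r-m}.
\]
Since $1+\sum_{m=1}^r2^{r-m}=2^r$, induction gives $t_r\le K(8D)^r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:series}}

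The polynomials $p_n^{E_a}$ are real because $\ev{E_a}_x$ is real, and we have seen that they are homogeneous and that $p_0^{E_a}=0$.
The word $(a)$ belongs to $W_1(E_a)$, and it is the only one-letter word $w$ for which $E_wE_a$ is scalar.
Hence~\eqref{eq:rec} gives $p_1^{E_a}=-x_a$.
Properties 2 and 3 are Lemmas~\ref{lem:bound} and~\ref{lem:compute}.

Finally, fix $x\in[-1,1]^M$.
By property 2, the series in~\eqref{eq:series} converges for $\abs\beta<1/(3D)$.
Both sides of~\eqref{eq:series} are analytic in $\beta$ on this interval and have the same Taylor series at $0$.
By the identity theorem they agree on the whole interval.
\qed

\section{Learning algorithm}\label{sec:learning}

The algorithm has two steps.
It first estimates the numbers $\ev{E_a}_\lambda$ from the copies of $\rho$, and then solves for $\lambda$ classically.
We carry out the first step as in~\cite{HKT}.

\begin{lemma}\label{lem:measure}
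Let $0<\beta\eps\le1$ and $0<\delta\le1/2$.
From $O\bigl(\frac D{\beta^2\eps^2}\log\frac M\delta\bigr)$ copies of $\rho$, we can obtain numbers $\hat E_a$ such that, with probability at least $1-\delta$, we have $\abs{\hat E_a-\ev{E_a}_\lambda}\le\beta\eps$ for all $a$.
This takes $O(MD)$ time plus $O(N)$ time per copy.
\end{lemma}

\begin{proof}
Each term overlaps at most $D-1$ others, so greedy coloring splits the terms into $D$ classes, with disjoint supports inside each class.
Given a class and a copy of $\rho$, measure each qubit covered by the class in the Pauli basis prescribed by the term that covers it.
Multiplying the outcomes over the support of $E_a$ gives a $\pm1$ variable with mean $\ev{E_a}_\lambda$, for every $a$ in the class.
Let $\hat E_a$ be its average over $s=\lceil2(\beta\eps)^{-2}\log(2M/\delta)\rceil$ copies.
By Hoeffding's inequality, the error exceeds $\beta\eps$ with probability at most $2e^{-s\beta^2\eps^2/2}\le\delta/M$.
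A union bound finishes the proof.
\end{proof}

\subsection{Definitions and a contraction bound}

From now on assume $0<\beta\le1/(18D)$, so that $\theta:=3D\beta\le1/6$.
For $k\in\{1,2,\dots\}\cup\{\infty\}$, define $R^{(k)}\colon[-1,1]^M\to\mathbb R^M$ by
\[
R^{(k)}_a(x)=\sum_{n=2}^k\beta^{n-1}p_n^{E_a}(x).
\]
Dividing~\eqref{eq:series} by $\beta$ and using $p_1^{E_a}=-x_a$, we get
\begin{equation}\label{eq:fixed}
x_a=R_a^{(\infty)}(x)-\ev{E_a}_x/\beta\qquad\text{for all }x\in[-1,1]^M.
\end{equation}

\begin{lemma}\label{lem:contract}
For all $k$ and all $x,y\in[-1,1]^M$,
\[
\norm{R^{(k)}(x)-R^{(k)}(y)}_\infty\le\tfrac12\norm{x-y}_\infty
\qquad\text{and}\qquad
\norm{R^{(k)}(x)-R^{(\infty)}(x)}_\infty\le2\theta^k .
\]
\end{lemma}

\begin{proof}
On the cube, a product of $n$ coordinates is at most $1$ in absolute value.
Changing its factors one at a time shows that its values at $x$ and $y$ differ by at most $n\norm{x-y}_\infty$.
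Theorem~\ref{thm:series} gives $\norm{\beta^{n-1}p_n^{E_a}}_1\le\theta^{n-1}$, so the two claims follow from
\[
\sum_{n\ge2}n\theta^{n-1}=\frac1{(1-\theta)^2}-1\le\frac{11}{25}
\qquad\text{and}\qquad
\sum_{n>k}\theta^{n-1}=\frac{\theta^k}{1-\theta}\le2\theta^k.\qedhere
\]
\end{proof}

Strong convexity is an immediate consequence, although the algorithm does not need it.

\begin{corollary}\label{cor:convex}
If $0<\beta\le1/(18D)$, then on $[-1,1]^M$ all eigenvalues of the Hessian of $x\mapsto\log\Tr e^{-\beta H(x)}$ lie in $[\beta^2/2,\,3\beta^2/2]$.
\end{corollary}

\begin{proof}
The partial derivative in $x_a$ is $-\beta\ev{E_a}_x$, which equals $\beta^2(x_a-R_a^{(\infty)}(x))$ by~\eqref{eq:fixed}.
So the Hessian is $\beta^2(I-J)$, where $J$ is the Jacobian of $R^{(\infty)}$.
The matrix $J$ is therefore symmetric, and its eigenvalues are at most $\norm J_{\infty\to\infty}\le1/2$ in absolute value by Lemma~\ref{lem:contract}.
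\end{proof}

\subsection{Time complexity and analysis of the iteration}

\begin{theorem}\label{thm:iteration}
Let $0<\beta\le1/(18D)$ and $0<\eps<1$.
Given numbers $\hat E_a$ with $\abs{\hat E_a-\ev{E_a}_\lambda}\le\beta\eps$ for all $a$, a deterministic algorithm finds $\hat\lambda\in[-1,1]^M$ with $\norm{\hat\lambda-\lambda}_\infty\le7\eps$ in time
\[
ML\,\eps^{-\gamma}\poly\bigl(D,\log\tfrac1\eps\bigr),\qquad\text{where }\gamma=\frac{\log(8D)}{\log(1/(3D\beta))}.
\]
In particular, $\gamma\le1$ when $\beta\le1/(24D^2)$.
\end{theorem}

\begin{proof}
Let $k$ be the least positive integer with $\theta^k\le\eps$, and let $T=\lceil\log_2(1/\eps)\rceil$.
Let $\clip$ move each coordinate of a vector to the nearest point of $[-1,1]$.
The algorithm computes
\begin{equation}\label{eq:iteration}
x^{(0)}=0,\qquad x^{(t+1)}=\clip\bigl(R^{(k)}(x^{(t)})-\hat E/\beta\bigr),
\end{equation}
and returns $\hat\lambda=x^{(T)}$.

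\smallskip\noindent\textbf{Time complexity.}
Each of the $T$ rounds evaluates fewer than $Mk$ polynomials, of degree at most $k$.
By Theorem~\ref{thm:series}, each evaluation costs $L\,(8D)^k\poly(k,D)$.
Both $k$ and $T$ are at most $1+\log_2(1/\eps)$.
The choice of $k$ gives $\theta^{k-1}>\eps$, and so
\[
(8D)^k=8D\,\theta^{-\gamma(k-1)}\le8D\,\eps^{-\gamma}.
\]

\smallskip\noindent\textbf{Correctness.}
Clipping cannot increase the $\ell_\infty$ distance to $\lambda$.
Compare~\eqref{eq:iteration} with~\eqref{eq:fixed} at $x=\lambda$, and apply Lemma~\ref{lem:contract}:
\begin{align*}
\norm{x^{(t+1)}-\lambda}_\infty
&\le\norm{R^{(k)}(x^{(t)})-R^{(k)}(\lambda)}_\infty+\norm{R^{(k)}(\lambda)-R^{(\infty)}(\lambda)}_\infty+\eps\\
&\le\tfrac12\norm{x^{(t)}-\lambda}_\infty+3\eps .
\end{align*}
The initial error is at most $1$, so the final error is at most $2^{-T}+6\eps\le7\eps$.
\end{proof}

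\begin{remark}\label{rem:bits}
Unit-cost arithmetic hides no large numbers.
Suppose $\beta$ fits in a machine word, as in~\cite{HKT}, and round each iterate to a multiple of $2^{-T}$.
This adds at most $\eps$ to the error in each round, turning $7\eps$ into $9\eps$.
At a rounded point $x$, induction on~\eqref{eq:rec} shows that $n!\,2^{Tn}p_n^P(x)$ is a Gaussian integer.
It has $O(n(T+\log(2nD)))$ bits by Lemma~\ref{lem:bound}, and $\abs{c_v}\le m!\,D^m$ by~\eqref{eq:count}.
Exact arithmetic therefore costs only another factor of $\poly(D,\log\frac1\eps)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider $\ell_\infty$ error first.
If $\eps\ge1$, return the zero vector.
Otherwise apply Lemma~\ref{lem:measure} and Theorem~\ref{thm:iteration} with $\eps/9$ in place of $\eps$.
Since $L$ and $D$ are constants and $M\le DN$, this uses $S=O\bigl(\frac1{\beta^2\eps^2}\log\frac N\delta\bigr)$ copies.
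Preprocessing and measurement take $O(SN)$ time.
The iteration takes time $N\eps^{-1}\poly(\log\frac9\eps)=O(N/\eps^2)$, which is also $O(SN)$.

For $\ell_2$ error $\eps$, run the same algorithm with $\ell_\infty$ error $\eps/\sqrt M$, and use $M\le DN$ again.
\end{proof}

\section{Discussion}

We have derived the optimal high-temperature learning algorithm from a single recursion for Pauli expectations.
Locality entered the recursion only through~\eqref{eq:overlap}, so the temperature thresholds and the number of copies do not depend on $L$.
We did use that the terms are Pauli operators.
The learning theorem of~\cite{HKT} makes the same assumption, although the bounds on its cluster expansion hold for general bounded terms.

One gap remains between our two thresholds.
Theorem~\ref{thm:iteration} gives the sample bound and a running time polynomial in $1/\eps$ for all $\beta\le1/(18D)$, but near that threshold the exponent $\gamma$ grows like $\log D$.
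The loss comes from listing all the words in $V_m(P)$, however small their coefficients are.
Sampling the words, as Mann~\cite{Mann} does with clusters, may give linear time up to $\beta$ of order $1/D$.
We have not pursued this.

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{BLMT24}

\bibitem[AAKS21]{AAKS}
A.~Anshu, S.~Arunachalam, T.~Kuwahara, and M.~Soleimanifar.
Sample-efficient learning of interacting quantum systems.
\emph{Nature Physics} 17, 931--935, 2021.

\bibitem[arX26a]{Chains}
Optimal learning of quantum spin chains at any temperature.
Preprint, arXiv:2612.29316.

\bibitem[arX26b]{Ising}
Computing high-temperature series for Ising models in subexponential bit time and sublinear working space.
Preprint, arXiv:2612.46429, Section~7.

\bibitem[BLMT24]{BLMT}
A.~Bakshi, A.~Liu, A.~Moitra, and E.~Tang.
Learning quantum Hamiltonians at any temperature in polynomial time.
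In \emph{STOC}, 2024. arXiv:2310.02243.

\bibitem[BR97]{BR}
O.~Bratteli and D.~W.~Robinson.
\emph{Operator Algebras and Quantum Statistical Mechanics 2}.
Second edition, Springer, 1997.

\bibitem[CAN25]{CAN}
C.-F.~Chen, A.~Anshu, and Q.~T.~Nguyen.
Learning quantum Gibbs states locally and efficiently.
arXiv:2504.02706.

\bibitem[DL26]{DL}
Y.~Dong and J.~Leng.
Quantum score matching with applications to learning thermal states.
arXiv:2609.28391.

\bibitem[DPV24]{DPV}
N.~Drago, L.~Pettinari, and C.~J.~F.~van de Ven.
Classical and quantum KMS states on spin lattice systems.
arXiv:2406.12342.

\bibitem[FU15]{FU}
J.~Fr\"ohlich and D.~Ueltschi.
Some properties of correlations of quantum lattice systems in thermal equilibrium.
\emph{Journal of Mathematical Physics} 56, 053302, 2015. arXiv:1412.2534.

\bibitem[HKT21]{HKT}
J.~Haah, R.~Kothari, and E.~Tang.
Optimal learning of quantum Hamiltonians from high-temperature Gibbs states.
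arXiv:2108.04842.

\bibitem[LTW26]{LTW}
L.~Lewis, E.~Tang, and J.~Wright.
Learning the structure of open quantum systems.
arXiv:2606.30358, Sections~1.2.1 and~5.6.

\bibitem[Man26]{Mann}
R.~L.~Mann.
Fast algorithms for approximating quantum partition functions.
arXiv:2612.49441.

\bibitem[MH21]{MH}
R.~L.~Mann and T.~Helmuth.
Efficient algorithms for approximating quantum partition functions.
\emph{Journal of Mathematical Physics} 62, 022201, 2021. arXiv:2004.11568.

\end{thebibliography}

\end{document}
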